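\documentclass[11pt,a4paper]{amsart}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.0in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem*{assumption}{Assumption (B)}

\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\allowdisplaybreaks

\begin{document}

\title[A boundary criterion for uniqueness in finite-state MFG]{A boundary criterion for Lasry--Lions uniqueness in finite-state mean field games with distribution-dependent rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider finite-state mean field games in which a player jumps from any state $x$ to any other state $y$ at rate $\alpha_{xy}+\kappa+b_{xy}(\mu)$. Here $\alpha$ is a control with quadratic cost, $\kappa$ is a constant noise level and $b$ is a $C^2$ function of the population distribution. We determine all interactions $b$ for which, once $\kappa$ exceeds a threshold depending on $b$ alone, the equilibrium is unique for all horizons and all monotone, possibly time-dependent, costs. This happens exactly when, for each $y$, the rates into $y$ are strongly monotone or form a proper scoring rule on the facet of the simplex where $y$ is empty. For every other $b$, and at every noise level, there are arbitrarily strongly monotone costs with several equilibria.
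\end{abstract}

\maketitle

\section{Introduction}

Mean field games (MFGs) describe Nash equilibria of a continuum of small players through a Hamilton--Jacobi--Bellman (HJB) equation coupled with a Kolmogorov equation \cite{HMC,LL}. On a finite state space the system consists of ordinary differential equations, and solutions exist in great generality \cite{CF,GMS}.

Uniqueness is more delicate, as the examples in \cite{BF,BZ,CDFP} show. The basic positive result is the theorem of Lasry and Lions \cite{LL}; see \cite{GMS} for finite state spaces and \cite{GMMZ,GM} for other notions of monotonicity. It says that if the population enters only through monotone costs, then the equilibrium is unique, however long the horizon and however large the costs. Individual noise can make up for a small lack of monotonicity. This is shown in \cite{BZ} for a two-state model and, following a suggestion of Lions, in \cite{CP} for diffusions, where the admissible defect depends on bounds for the solutions.

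In models of contagion, imitation or congestion, the population also acts on the transition rates, and the Hamiltonian is no longer separable. One may then require joint monotonicity of the whole system in the value function and the distribution; see \cite[Theorem 1.13]{ACDPS} and, for finite state spaces, \cite{BLL,GMWZ}. One may also use contraction arguments, which cover all horizons in regularised games with a large discount \cite{YAB}. The work closest to ours is that of Cecchin, Di Persio and Fraccarolo \cite{CDF}. They add to the control a rate $b(x,\mu)$ satisfying a Lipschitz condition, with constant $L_b$, that degenerates on the boundary of the simplex. They prove uniqueness when the terminal cost is monotone and the running cost is strongly monotone with constant
\begin{equation}\label{eq:CDF}
C_f>d(d-1)\big[9L_b^2+2\norm{\Delta u}_\infty L_b\big],
\end{equation}
where $d$ is the number of states and $\Delta u$ is the discrete gradient of the value function. The gradient appears because the interaction produces, in the Lasry--Lions computation, an unsigned term that is linear in $u$. Unless it vanishes identically, the same term rules out joint monotonicity for large $u$. It is thus natural to ask which interactions admit a true Lasry--Lions theorem, with no restriction on the size of the costs or of the solution.

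In this paper we answer this question for the quadratic model of \cite{CDF}, with uncontrolled rates $\kappa+b_{xy}(\mu)$, where $\kappa$ is a constant noise level and $b$ is of class $C^2$. Running costs may depend on time. The answer involves only the boundary values of $b$. Consider, for each state $y$, the rates $(b_{xy})_{x\ne y}$ on the facet $\{\mu_y=0\}$. Then there is a dichotomy (Theorem~\ref{thm:main}).
\begin{itemize}
\item If for each $y$ these rates are strongly monotone or form a proper scoring rule, then for all $\kappa$ above a threshold depending only on $b$, the equilibrium is unique for all monotone costs, all horizons and all initial distributions.
\item Otherwise, no noise level and no monotonicity constant guarantee uniqueness, even for costs affine in $\mu$ and arbitrarily short horizons.
\end{itemize}
When all the facets carry proper scoring rules, as for contagion and imitation rates of any strength, every $\kappa>0$ is allowed provided that $C_f$ exceeds a constant depending only on $b$ and $\kappa$. In the setting of \cite{CDF}, with no added noise, we replace \eqref{eq:CDF} by $C_f>63d^3L_b^2$.

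The boundary matters for the following reason. A large value function produces large optimal jump rates, and these bring two population flows together at a proportional speed. We show that this absorbs the whole unsigned term, except for the part due to states that are both expensive and almost empty. Such a state $y$ costs the players at $x$ about $u_yb_{xy}(\mu)$ per unit time, so the rates into $y$ act as a very large running cost on the facet $\{\mu_y=0\}$. They must therefore be monotone there. The finer condition comes from emptying $y$ and letting it fill again.

We take from \cite{CDF} the duality computation and the idea of exploiting the mixing of the chain. There the mixing due to the uncontrolled rates is used to bound $\Delta u$. Here the mixing due to the optimal control makes such a bound unnecessary.

\subsection*{Outline of the paper}
Section~\ref{sec:model} describes the game and Section~\ref{sec:ass} gives the boundary condition, with examples. The characterisation is stated in Section~\ref{sec:char}, and its two halves are proved in Sections~\ref{sec:uniq} and~\ref{sec:nonuniq}. Section~\ref{sec:master} draws a consequence for the master equation, and Section~\ref{sec:concl} lists what remains open.

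\section{Main Result}

\subsection{Model Setup}\label{sec:model}

Let $\Sigma=\{1,\dots,d\}$ with $d\ge2$, let $\calP(\Sigma)\subset\R^d$ be the simplex and let $(e_x)$ be the canonical basis. We write $\ip{\cdot}{\cdot}$ and $|\cdot|$ for the Euclidean product and norm, and $\norm{\cdot}$ for the $\ell^1$ norm. A sum $\sum_{x,y}$ runs over ordered pairs of distinct states, and all diagonal rates are set to zero.

Fix $\kappa\ge0$ and continuous functions $b_{xy}\colon\calP(\Sigma)\to[0,\infty)$, and put $r_{xy}=\kappa+b_{xy}$ for $x\ne y$. Given a flow $\mu(t)$, the representative player chooses $\alpha_{xy}(t)\ge0$, jumps from $x$ to $y$ at rate $\alpha_{xy}(t)+r_{xy}(\mu(t))$, and minimises
\[
\E\bigg[\int_0^T\Big(\frac12\sum_{y\ne X_t}\alpha_{X_ty}(t)^2+f_{X_t}(t,\mu(t))\Big)dt+g_{X_T}(\mu(T))\bigg].
\]
The costs $f\colon[0,T]\times\calP(\Sigma)\to\R^d$ and $g\colon\calP(\Sigma)\to\R^d$ are always continuous. The Hamiltonian, the optimal control and the optimal rates are
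\[
H_x(\mu,u)=\sum_{y\ne x}\Big[\frac12(u_x-u_y)_+^2-r_{xy}(\mu)(u_y-u_x)\Big],\qquad
\alpha_{xy}=(u_x-u_y)_+,\qquad q_{xy}=\alpha_{xy}+r_{xy}(\mu).
\]
The MFG system reads
\begin{equation}\label{eq:MFG}
\begin{cases}
\dot u=H(\mu,u)-f(t,\mu), & u(T)=g(\mu(T)),\\[2pt]
\dot\mu=\sum_{x,y}\mu_xq_{xy}\,(e_y-e_x),\quad & \mu(0)=\mu_0.
\end{cases}
\end{equation}
The model of \cite{CDF} is the case $\kappa=0$, $b_{xy}(\mu)=b(x,\mu)$, with $f$ independent of time.

For a given continuous flow, the HJB equation has a unique solution. It is bounded by $T\norm{f}_\infty+\norm{g}_\infty$ and depends continuously on the flow. The resulting optimal flows are uniformly Lipschitz, so Schauder's theorem gives a solution of \eqref{eq:MFG}.

\subsection{Assumptions}\label{sec:ass}

For $c\in\R$, a map $F$ from a subset of $\calP(\Sigma)$ to $\R^d$ is \emph{$c$-monotone} if
\[
\ip{F(\mu)-F(\tilde\mu)}{\mu-\tilde\mu}\ge c\norm{\mu-\tilde\mu}^2\qquad\text{for all }\mu,\tilde\mu.
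\]
It is \emph{monotone} if this holds with $c=0$. For a running cost, the inequality is required at each time.

Except in Corollary~\ref{cor:CDF}, we suppose that \emph{$b$ is of class $C^2$ on the closed simplex}. For $y\in\Sigma$, let
\[
\calP_y=\{\mu\in\calP(\Sigma):\mu_y=0\},\qquad b^y=(b_{xy})_{x\in\Sigma},\qquad r^y=(r_{xy})_{x\in\Sigma}.
\]

\begin{assumption}
Every $y\in\Sigma$ satisfies at least one of the following conditions.
\begin{enumerate}
\item[(B1)] The map $b^y$ is $c_y$-monotone on $\calP_y$ for some $c_y>0$.
\item[(B2)] $\ip{\mu}{b^y(\tilde\mu)}\le\ip{\mu}{b^y(\mu)}$ for all $\mu,\tilde\mu\in\calP_y$.
\end{enumerate}
\end{assumption}

Condition (B2) says that $b^y$ is a proper scoring rule on $\Sigma\setminus\{y\}$, in the sense of \cite{GR}. Under (B), let $Y$ be the set of states at which (B2) fails. For $y\in Y$, let $L_y$ be the least constant such that
\[
\big|\ip{\tfrac12(\mu+\tilde\mu)}{b^y(\mu)-b^y(\tilde\mu)}\big|\le L_y\norm{\mu-\tilde\mu}\qquad\text{for all }\mu,\tilde\mu\in\calP_y.
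\]
We define
\[
\kappa_0=(d-1)\max_{y\in Y}\frac{L_y^2}{c_y},\qquad\text{with }\kappa_0=0\text{ if }Y=\emptyset.
\]

\begin{remark}
The assumption is easy to test.
\begin{enumerate}
\item[(a)] If each $b^y$ is constant on $\calP_y$, then (B) holds and $\kappa_0=0$. This covers every $b$ when $d=2$. It also covers the contagion and imitation rates $b_{xy}=b^0_{xy}+\mu_y\phi_{xy}(\mu)$ with constant $b^0_{xy}$, and the exclusion rates $b^0_{xy}(1-\mu_y)$.
\item[(b)] Congestion rates $b_{xy}=\phi_{xy}(\mu_x)$, with $\phi_{xy}'>0$ on $[0,1]$, satisfy (B1). The Brier score $b_{xy}=1+2\mu_x-|\mu|^2$ satisfies (B2).
\item[(c)] Let $S,E,I$ be distinct states, and let all rates but one be constant. An infection rate $b_{SI}=\mu_I$ falls under (a). An infection rate with latency, $b_{SE}=\mu_I$, violates (B), since $b^E$ is not monotone on $\calP_E$ in the direction $e_I-e_S$.
\item[(d)] If $d\ge3$ and $b_{xy}=\phi(\mu)$ for all $x\ne y$, then each $b^y$ is monotone on $\calP_y$. However, (B) holds only when $\phi$ is constant on the boundary of the simplex.
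\end{enumerate}
\end{remark}

\subsection{Characterisation Result}\label{sec:char}

\begin{theorem}\label{thm:main}
For a nonnegative interaction $b$ of class $C^2$, the following are equivalent.
\begin{enumerate}
\item[(i)] Assumption \emph{(B)} holds.
\item[(ii)] There is $\kappa_1$ such that, for every $\kappa\ge\kappa_1$, system \eqref{eq:MFG} has a unique solution for all $T$, all $\mu_0$ and all monotone $f,g$.
\item[(iii)] There are $\kappa\ge0$ and $\Lambda\ge0$ such that \eqref{eq:MFG} has a unique solution for all $T$, all $\mu_0$ and all $\Lambda$-monotone $f,g$.
\end{enumerate}
\end{theorem}

\begin{proof}
Clearly (ii) implies (iii). Theorem~\ref{thm:uniq} below shows that (i) implies (ii), and Theorem~\ref{thm:nonuniq} shows that (iii) implies (i).
\end{proof}

Rescaling time and $u$ turns the rates $\kappa+b$ into $1+b/\kappa$ and preserves the monotonicity of the costs. So (B) also describes exactly the directions $b$ in which the Lasry--Lions theorem survives all small perturbations $1+\eps b$, $\eps>0$, of the unit rates.

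\subsection{Uniqueness Result}\label{sec:uniq}

\begin{theorem}\label{thm:uniq}
Assume \emph{(B)}. For every $\kappa>\kappa_0$ there is $\Gamma(\kappa)\in\R$, depending only on $d$, $b$ and $\kappa$, with the following property. If $g$ is monotone and $f$ is $C_f$-monotone with $C_f>\Gamma(\kappa)$, then \eqref{eq:MFG} has a unique solution for all $T$ and $\mu_0$. Moreover, $\Gamma(\kappa)\le-\kappa^2/300$ for all sufficiently large $\kappa$.
\end{theorem}

\begin{proof}
Consider two solutions $(u,\mu)$ and $(\tilde u,\tilde\mu)$. A tilde marks quantities attached to the second one, and a bar denotes the average of the two. Put $p_x=u_x-\min_zu_z=\max_y\alpha_{xy}$ and
\begin{gather*}
\xi=\mu-\tilde\mu,\qquad m=\bar\mu,\qquad v=p-\tilde p,\qquad h=\bar p,\\
a_{xy}=\alpha_{xy}-\tilde\alpha_{xy},\qquad\beta_{xy}=b_{xy}(\mu)-b_{xy}(\tilde\mu),\qquad\gamma_{xy}=a_{xy}+\beta_{xy},\\
D=\sum_{x,y}m_xa_{xy}^2,\qquad\Theta=\sum_{x,y}m_x|\gamma_{xy}|,\qquad
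\eta_x=|\xi_x|+m_x\norm{\xi},\qquad G=\sum_xh_x\eta_x.
\end{gather*}
We have $|\xi_x|\le2m_x$, $|v_x|\le2h_x$ and $h_x-h_y\le\bar\alpha_{xy}\le h_x$. The bound $|v_x|\le\max_y|a_{xy}|$ and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:basic}
\sum_xm_xv_x^2\le D,\qquad\Theta\le\sqrt{dD}+\sum_{x,y}m_x|\beta_{xy}|.
\end{equation}
The forward equations become
\begin{equation}\label{eq:forward}
\dot\xi=\sum_{x,y}(\xi_x\bar q_{xy}+m_x\gamma_{xy})(e_y-e_x),\qquad
\dot m=\sum_{x,y}\big(m_x\bar q_{xy}+\tfrac14\xi_x\gamma_{xy}\big)(e_y-e_x).
\end{equation}
In this proof, $C$ and $C_1$ denote positive constants depending only on $d$ and $b$, and differential inequalities hold for almost every $t$.

\smallskip
\emph{Step 1: duality.}
As in \cite{CDF}, we differentiate $\varphi=\ip{u-\tilde u}{\xi}$. For a pair $(x,y)$, the controls contribute
\[
\xi_x\bar\alpha_{xy}a_{xy}-(\mu_x\alpha_{xy}-\tilde\mu_x\tilde\alpha_{xy})(v_x-v_y).
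\]
This is at most $-m_xa_{xy}^2$, because $\alpha_{xy}(v_x-v_y)\ge\alpha_{xy}a_{xy}$ and $\tilde\alpha_{xy}(v_x-v_y)\le\tilde\alpha_{xy}a_{xy}$. The terms containing $\bar r_{xy}$ cancel, and we obtain
\begin{equation}\label{eq:duality}
\dot\varphi\le-D-C_f\norm{\xi}^2+E,\qquad
E=\sum_{x,y}\beta_{xy}\big[m_x(v_y-v_x)-\xi_x(h_y-h_x)\big].
\end{equation}

\smallskip
\emph{Step 2: a large value function contracts the flows.}
Define
\[
N=\sum_x(2d-m_x)|\xi_x|,\qquad\text{so that}\qquad(2d-1)\norm{\xi}\le N\le2d\norm{\xi}.
\]
Let $K_b$ be the maximum of $|b_{xy}(\nu)-b_{xz}(\nu)|$ over $\nu\in\calP(\Sigma)$, $x\in\Sigma$ and $y,z\ne x$. We claim that
\begin{equation}\label{eq:mixing}
\frac d{dt}\norm{\xi}\le2\Theta,\qquad\dot N\le-G+5d\,\Theta+2dK_b\norm{\xi}.
\end{equation}

Fix a time at which all the $|\xi_x|$ are differentiable; then $\dot\xi_x=0$ whenever $\xi_x=0$. Choose signs $\sigma_x=\pm1$, not all equal, with $\sigma_x\xi_x=|\xi_x|$. Each of the two sign classes carries half of $\norm{\xi}$. By \eqref{eq:forward},
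\[
\frac d{dt}\norm{\xi}\le-2\sum_{\sigma_x\ne\sigma_y}|\xi_x|\bar q_{xy}+2\Theta.
\]
Let the state $o$ minimise $u$, and suppose by symmetry that $\sigma_o=1$. Let $o'$ minimise $u$ among the states of sign $-1$, and put $I_\pm=\sum_{\sigma_x=\pm1}|\xi_x|p_x$. In the sum $\sum_{\sigma_x\ne\sigma_y}|\xi_x|\alpha_{xy}$, the terms with $y=o$ add up to $I_-$. Those with $y=o'$ are nonnegative and add up to at least $I_+-p_{o'}\norm{\xi}/2\ge I_+-I_-$. The sum is therefore at least $\max\{I_+,I_-\}\ge\frac12\sum_x|\xi_x|p_x$. The same holds for $\tilde u$. With $I=\sum_xh_x|\xi_x|$, we get
\begin{equation}\label{eq:l1}
\frac d{dt}\norm{\xi}\le-I-2\sum_{\sigma_x\ne\sigma_y}|\xi_x|\bar r_{xy}+2\Theta.
\end{equation}

Next, \eqref{eq:forward} and the inequalities $m_x+m_y\le1$ and $\bar\alpha_{yx}\ge h_y-h_x$ give
\[
\sum_xm_x\sigma_x\dot\xi_x\ge-\sum_{x,y}|\xi_x|\bar q_{xy}-\Theta,\qquad
\dot m_x\ge\ip{m}{h}-h_x-\sum_{y\ne x}\bar q_{xy}-\frac\Theta2.
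\]
Since $\norm{\xi}\le2$ and $\bar q_{xy}\le h_x+\bar r_{xy}$, it follows that
\begin{equation}\label{eq:overlap}
\frac d{dt}\sum_xm_x|\xi_x|\ge\norm{\xi}\ip{m}{h}-(2d-1)I-2\sum_{x,y}|\xi_x|\bar r_{xy}-2\Theta.
\end{equation}
Subtract \eqref{eq:overlap} from $2d$ times \eqref{eq:l1}, and note that $G=I+\norm{\xi}\ip{m}{h}$ and $4d+2\le5d$. For each $x$ there is a state $z$ of the opposite sign, and $\sum_{y\ne x}\bar r_{xy}\le d(\bar r_{xz}+K_b)$. So the terms containing $\bar r$ contribute at most $2dK_b\norm{\xi}$, which proves \eqref{eq:mixing}.

By \eqref{eq:basic}, we deduce that
\begin{equation}\label{eq:N2}
\frac d{dt}N^2\le-\norm{\xi}G+C\norm{\xi}\big(\sqrt D+\norm{\xi}\big).
\end{equation}

\smallskip
\emph{Step 3: reduction to the facets.}
Since $\kappa>0$, we have $m_x(t)\ge ct$ for some $c>0$ depending on the two solutions. For $t>0$, put
\[
\rho_x=\frac{\xi_x}{m_x}\in[-2,2],\qquad\chi=\Big(\sum_x\frac{\xi_x^2}{m_x}\Big)^{1/2},\qquad\ell_x=\log\frac1{m_x}\ge0.
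\]
Thus $\chi^2$ is, up to a constant factor, Le Cam's divergence between $\mu$ and $\tilde\mu$. We have $\norm{\xi}\le\chi\le|\rho|$ and $\chi^2\le\norm{\xi}\,|\rho|$. With $\beta^y=(\beta_{xy})_x$,
\[
E=\sum_y\big[v_y\ip{m}{\beta^y}-h_y\ip{\xi}{\beta^y}\big]-\sum_{x,y}\beta_{xy}(m_xv_x-\xi_xh_x).
\]

For each $y$, choose $z\ne y$ and let $\pi\nu=\nu+\nu_y(e_z-e_y)$. This linear map sends $\calP(\Sigma)$ to $\calP_y$, and $\norm{\xi}-2|\xi_y|\le\norm{\pi\xi}\le\norm{\xi}$. Define
\[
\hat\beta^y=b^y(\pi\mu)-b^y(\pi\tilde\mu),\qquad S_y=\ip{\pi m}{\hat\beta^y},\qquad M_y=\ip{\pi\xi}{\hat\beta^y}.
\]
Write $\beta^y$ and $\hat\beta^y$ as integrals of $Db^y$ along segments. As $Db^y$ is Lipschitz, we get $|\beta^y-\hat\beta^y|\le C\eta_y$. Hence
\[
|\ip{m}{\beta^y}-S_y|\le C\eta_y,\qquad|\ip{\xi}{\beta^y}-M_y|\le C\norm{\xi}\eta_y,
\]
and therefore
\[
E\le\sum_y(v_yS_y-h_yM_y)+C\sum_y|v_y|\eta_y+C\norm{\xi}G.
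\]

If $y\notin Y$, then (B2) gives $\ip{\pi\tilde\mu}{\hat\beta^y}\le0\le\ip{\pi\mu}{\hat\beta^y}$, that is, $|S_y|\le M_y/2$. Since $|v_y|\le2h_y$, we obtain $v_yS_y-h_yM_y\le0$. If $y\in Y$, then
\[
M_y\ge c_y\norm{\xi}^2-4c_y\norm{\xi}|\xi_y|,\qquad
v_yS_y\le\frac12m_yv_y^2+\frac{L_y^2}{2m_y}\norm{\xi}^2.
\]
Finally, $\sum_y|v_y|\eta_y\le2\sqrt D\,\chi$ by \eqref{eq:basic}. Altogether,
\begin{equation}\label{eq:E}
E\le\frac D2+\sum_{y\in Y}\Big(\frac{L_y^2}{2m_y}-c_yh_y\Big)\norm{\xi}^2+C_1\norm{\xi}G+C\sqrt D\,\chi.
\end{equation}

\smallskip
\emph{Step 4: the effect of the noise.}
By \eqref{eq:forward},
\begin{align*}
\frac d{dt}\chi^2&=\sum_x(2\rho_x\dot\xi_x-\rho_x^2\dot m_x)\\
&=\sum_{x,y}m_x\Big[-\bar q_{xy}(\rho_y-\rho_x)^2+\gamma_{xy}(\rho_y-\rho_x)\Big(2-\frac{\rho_x(\rho_x+\rho_y)}4\Big)\Big].
\end{align*}
The last factor lies in $[0,3]$ and $\bar q_{xy}\ge\kappa$, so the square bracket is at most $-\frac\kappa2(\rho_y-\rho_x)^2+\frac9{2\kappa}\gamma_{xy}^2$. Since $\ip{m}{\rho}=0$, we have $\sum_{x,y}m_x(\rho_y-\rho_x)^2\ge|\rho|^2$. Thus
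\begin{equation}\label{eq:chi}
\frac\kappa{72}\frac d{dt}\chi^2\le-\frac{\kappa^2}{144}|\rho|^2+\frac D8+C\norm{\xi}^2.
\end{equation}

Moreover, $\frac12(\mu_y\alpha_{yz}+\tilde\mu_y\tilde\alpha_{yz})\le2m_yh_y$, and so
\[
\dot m_y\ge\kappa-m_y\big[2(d-1)h_y+C(1+\kappa)\big].
\]
Together with the first inequality in \eqref{eq:mixing}, this yields
\begin{equation}\label{eq:log}
\frac d{dt}\big(\ell_y\norm{\xi}^2\big)\le\Big[-\frac\kappa{m_y}+2(d-1)h_y+C(1+\kappa)\Big]\norm{\xi}^2+C\ell_y\norm{\xi}\big(\sqrt D+\norm{\xi}\big).
\end{equation}

\smallskip
\emph{Step 5: a decreasing functional.}
Set
\[
\Phi=\varphi+C_1N^2+\frac\kappa{72}\chi^2+\sum_{y\in Y}\frac{c_y}{2(d-1)}\,\ell_y\norm{\xi}^2.
\]
When we combine \eqref{eq:duality} and \eqref{eq:N2}--\eqref{eq:log}, every term containing $h$ cancels. The terms containing $\sqrt D$ add up to at most
\[
C\sqrt D\Big(\chi+\sum_{y\in Y}\ell_y\norm{\xi}\Big)\le\frac38D+C\chi^2+C\sum_{y\in Y}\ell_y^2\norm{\xi}^2.
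\]
Using $L_y^2\le\kappa_0c_y/(d-1)$ and $\ell_y\le1+\ell_y^2$, we arrive at
\[
\dot\Phi\le-\frac{\kappa^2}{144}|\rho|^2+C\chi^2+\Big[-C_f+C(1+\kappa)+\sum_{y\in Y}\Big(C\ell_y^2-\frac{c_y(\kappa-\kappa_0)}{2(d-1)}e^{\ell_y}\Big)\Big]\norm{\xi}^2.
\]
Now $C\chi^2\le C\norm{\xi}|\rho|\le\frac{\kappa^2}{288}|\rho|^2+72C^2\kappa^{-2}\norm{\xi}^2$, and $|\rho|\ge\norm{\xi}$. Hence, with a larger $C$,
\begin{equation}\label{eq:Phi}
\dot\Phi\le-\big(C_f-\Gamma(\kappa)\big)\norm{\xi}^2,
\end{equation}
where
\[
\Gamma(\kappa)=-\frac{\kappa^2}{288}+C(1+\kappa+\kappa^{-2})+\sum_{y\in Y}\sup_{\ell\ge0}\Big(C\ell^2-\frac{c_y(\kappa-\kappa_0)}{2(d-1)}e^\ell\Big).
\]
This number is finite for $\kappa>\kappa_0$, and it is at most $-\kappa^2/300$ for large $\kappa$.

The function $\Phi$ is locally Lipschitz on $(0,T]$, and $\Phi(T)\ge0$ because $g$ is monotone. Since $\xi(0)=0$, we have $\norm{\xi(t)}=O(t)$. As $\chi^2\le2\norm{\xi}$ and $m_y(t)\ge ct$, it follows that $\Phi(t)\to0$ when $t\downarrow0$. Integrating \eqref{eq:Phi} gives $\mu=\tilde\mu$, and the HJB equation then gives $u=\tilde u$.
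\end{proof}

Steps 1 and 2, up to \eqref{eq:mixing}, use neither the noise nor the smoothness of $b$. They are enough to remove the gradient from \eqref{eq:CDF}.

\begin{corollary}\label{cor:CDF}
Let $\kappa\ge0$ and $b_{xy}(\mu)=b(x,\mu)\ge0$. Suppose that
\[
|b(x,\mu)-b(x,\tilde\mu)|\le L(\mu_y+\tilde\mu_y)\norm{\mu-\tilde\mu}\qquad\text{for all }x\ne y\text{ and }\mu,\tilde\mu\in\calP(\Sigma).
\]
If $g$ is monotone and $f$ is $C_f$-monotone with $C_f>63d^3L^2$, then \eqref{eq:MFG} has a unique solution for all $T$ and $\mu_0$.
\end{corollary}

\begin{proof}
Here $K_b=0$ and $|\beta_{xy}|\le2Lm_y\norm{\xi}$. By \eqref{eq:basic}, $E\le2L\norm{\xi}(2\sqrt D+G)$ and $\Theta\le\sqrt{dD}+2L\norm{\xi}$. Let $\Phi=\varphi+LN^2/(2d-1)$. Since $2L\norm{\xi}\le2LN/(2d-1)\le\frac83L\norm{\xi}$, estimates \eqref{eq:duality} and \eqref{eq:mixing} give
\[
\dot\Phi\le-C_f\norm{\xi}^2-D+15d^{3/2}L\norm{\xi}\sqrt D+\tfrac{80}3dL^2\norm{\xi}^2\le-(C_f-63d^3L^2)\norm{\xi}^2.
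\]
The claim follows from $\Phi(0)=0\le\Phi(T)$.
\end{proof}

Assumption (A3) of \cite{CDF} is the same inequality with the factor $L_b(\prod_{z\ne x}\mu_z+\prod_{z\ne x}\tilde\mu_z)$ in place of $L(\mu_y+\tilde\mu_y)$. By the AM--GM inequality, it implies our hypothesis with $L=L_b/(d-2)^{d-2}\le L_b$, where $0^0=1$. For $d\ge5$, the term containing $\norm{\Delta u}_\infty$ can therefore simply be deleted from \eqref{eq:CDF}. For $d\le4$, it can be deleted at the price of a larger constant in front of $L_b^2$.

\subsection{Non-uniqueness Result}\label{sec:nonuniq}

\begin{theorem}\label{thm:nonuniq}
Suppose that \emph{(B)} fails, and let $\kappa\ge0$ and $\Lambda,\tau>0$. There are $T\in(0,\tau)$, $\mu_0\in\calP(\Sigma)$ and $\Lambda$-monotone costs $f,g$, affine in $\mu$ and smooth in $t$, for which \eqref{eq:MFG} has two solutions with different flows. If some $b^y$ is not monotone on $\calP_y$, then $f$ can be chosen independent of time.
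\end{theorem}

Since $\Lambda$ is arbitrary, we may measure monotonicity in the Euclidean norm throughout this subsection. For $\xi\ne0$ and $p\in\R^d$, the matrix
\[
A[\xi,p]=|\xi|^{-2}\big(\ip{p}{\xi}\,\mathrm{Id}+p\xi^\top-\xi p^\top\big)
\]
sends $\xi$ to $p$, and its symmetric part is $|\xi|^{-2}\ip{p}{\xi}\,\mathrm{Id}$. It is therefore enough to find $f$ and two solutions of the differential equations in \eqref{eq:MFG} such that
\begin{equation}\label{eq:goal}
\tilde\mu(0)=\mu(0),\qquad\ip{\tilde u(T)-u(T)}{\tilde\mu(T)-\mu(T)}>\Lambda|\tilde\mu(T)-\mu(T)|^2.
\end{equation}
Indeed, both then satisfy the terminal condition for
\[
g(\nu)=u(T)+A[\tilde\mu(T)-\mu(T),\tilde u(T)-u(T)]\,(\nu-\mu(T)).
\]

We first reduce \eqref{eq:goal} to a control problem. From now on $\xi$ and $v$ denote infinitesimal variations of $\mu$ and $u$, and
\[
a_{xz}=\frac d{d\eps}\Big|_{\eps=0^+}\big(u_x-u_z+\eps(v_x-v_z)\big)_+,\qquad\beta_{xz}=Db_{xz}(\mu)\xi.
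\]
If $f$ is affine with linear part $A(t)$, the variational equations are
\begin{align}
\dot\xi&=\sum_{x,z}\big[\xi_xq_{xz}+\mu_x(a_{xz}+\beta_{xz})\big](e_z-e_x),\label{eq:varxi}\\
\dot v_x&=-\sum_{z\ne x}\big[q_{xz}(v_z-v_x)+\beta_{xz}(u_z-u_x)\big]-(A\xi)_x.\label{eq:varv}
\end{align}
Note that $a_{xz}(v_x-v_z)=a_{xz}^2$. So, when $\ip{A\xi}{\xi}=\Lambda|\xi|^2$, the function $\varphi=\ip{v}{\xi}$ satisfies
\begin{equation}\label{eq:varphi}
\dot\varphi=-\sum_{x,z}\mu_xa_{xz}^2+\sum_{x,z}\beta_{xz}\big[\mu_x(v_z-v_x)-\xi_x(u_z-u_x)\big]-\Lambda|\xi|^2.
\end{equation}

We regard the forward equation in \eqref{eq:MFG}, together with \eqref{eq:varxi} and \eqref{eq:varphi}, as a control system. Its state is $(\mu,\xi,\varphi)$ with $\xi\ne0$, its controls are $u,w\in\R^d$, and $v$ is defined by
\[
v=w+\lambda\xi,\qquad\lambda=\frac{\varphi-\ip{w}{\xi}}{|\xi|^2},
\]
so that $\ip{v}{\xi}=\varphi$. To initialise it, solve the differential equations in \eqref{eq:MFG}, \eqref{eq:varxi} and \eqref{eq:varv} forward in time on some interval $[0,t_0]$, with $f(\nu)=\Lambda\nu$, with $\mu(0)$ in the interior of the simplex and with $\xi(0)=0$. If $\xi(t_0)\ne0$, we call $(\mu,\xi,\varphi)(t_0)$ a \emph{starting point}.

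\begin{lemma}\label{lem:realise}
Suppose that bounded, piecewise smooth controls on $[t_0,T]$ steer a starting point, within $\{\xi\ne0\}$, to a state with $\varphi>\Lambda|\xi|^2$. Then \eqref{eq:goal} can be achieved with a $\Lambda$-monotone $f$ that is affine in $\mu$ and smooth in $t$.
\end{lemma}

\begin{proof}
The control system is locally bounded and locally Lipschitz in the state, uniformly over bounded controls. Modify the controls on a set of small measure, keeping them uniformly bounded, so that they become Lipschitz and take at $t_0$ the value $(u,v)(t_0)$ of the initial piece. By Gronwall's lemma, the final inequality persists. Now $u$ and $v$ are Lipschitz on $[0,T]$, and $\mu$ stays in the interior of the simplex.

On $(t_0,T]$, define a bounded measurable $p(t)$ by requiring \eqref{eq:varv} to hold with $p$ in place of $A\xi$. Comparing the derivative of $\ip{v}{\xi}$ with \eqref{eq:varphi}, we find $\ip{p}{\xi}=\Lambda|\xi|^2$ almost everywhere. Set $f(t,\nu)=\Lambda\nu$ for $t\le t_0$, and
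\[
f(t,\nu)=H(\mu(t),u(t))-\dot u(t)+A[\xi(t),p(t)]\,(\nu-\mu(t))\qquad\text{for }t>t_0.
\]
This map is affine and $\Lambda$-monotone in $\nu$, with bounded measurable coefficients. The pair $(u,\mu)$ solves the corresponding differential equations, and $(v,\xi)$ solves the variational equations.

By dominated convergence, $(u+\eps v,\mu+\eps\xi)$ solves the differential equations up to an error that is $o(\eps)$ in $L^1$ as $\eps\downarrow0$. By Gronwall's lemma, the exact solution with initial value $(u(0)+\eps v(0),\mu(0))$ exists on $[0,T]$ and equals $(u,\mu)+\eps(v,\xi)+o(\eps)$. Thus \eqref{eq:goal} holds for some small $\eps$, which we fix.

Finally, mollify the coefficients of $f$ in time and keep the two initial values. This preserves $\Lambda$-monotonicity and changes the coefficients arbitrarily little in $L^1$, so \eqref{eq:goal} persists.
\end{proof}

Large controls produce fast motions that are easy to describe. For $\psi\in\R^d$, let
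\[
Q_\psi\nu=\sum_{x,z}\nu_x(\psi_x-\psi_z)_+(e_z-e_x).
\]
Take $u=R\psi$ and $w=0$, and use the time variable $s=Rt$. As $R\to\infty$, the vector field converges, locally uniformly on $\{\xi\ne0\}$, to that of
\begin{equation}\label{eq:fast}
\frac{d\mu}{ds}=Q_\psi\mu,\qquad\frac{d\xi}{ds}=Q_\psi\xi,\qquad\frac{d\varphi}{ds}=-\sum_{x,z}\beta_{xz}\xi_x(\psi_z-\psi_x).
\end{equation}
These equations preserve $\xi\ne0$. Hence any finite succession of motions \eqref{eq:fast} can be followed with arbitrary accuracy in an arbitrarily short time.

Fix $y\in\Sigma$, and put $n=d-1$ and $V_y=\{\xi:\sum_x\xi_x=0,\ \xi_y=0\}$. For $\mu\in\calP_y$ and $\xi\in V_y$, define
\[
M(\mu,\xi)=\ip{\xi}{Db^y(\mu)\xi},\qquad S(\mu,\xi)=\ip{\mu}{Db^y(\mu)\xi},\qquad J(\mu)=\ip{\mu}{r^y(\mu)}.
\]
Let $\mathcal S_y$ be the set of finite products of matrices $e^{sQ_\psi}$ with $s\ge0$, $\psi\in\{0,1\}^d$ and $\psi_y=1$. These motions send no mass into $y$. So each element of $\mathcal S_y$ multiplies the $y$-th coordinate by a positive constant, and preserves $\calP_y$ and $V_y$.

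\begin{lemma}[Emptying and refilling a state]\label{lem:cycle}
Let $(\mu^-,\xi^-)\in\calP_y\times V_y$, $P\in\mathcal S_y$ and $(\mu^+,\xi^+)=(P\mu^-,P\xi^-)$. Suppose that
\begin{equation}\label{eq:cycle}
J(\mu^+)>0,\qquad S(\mu^+,\xi^+)^2>4J(\mu^+)M(\mu^-,\xi^-).
\end{equation}
Then, for all $\Lambda,\tau>0$, the hypothesis of Lemma~\ref{lem:realise} holds with some $T<\tau$.
\end{lemma}

\begin{proof}
\emph{Step 1: the starting point.}
Choose $\mu(0)$ in the interior and close to $\mu^-$, and $u(0)$ with distinct coordinates. Then $v(0)\mapsto-\dot\xi(0)$ is the Laplacian of a complete graph with positive weights, so we can arrange that $\dot\xi(0)=\xi^-$. This vector is nonzero by \eqref{eq:cycle}. Take $t_0<\tau/2$ small and divide $(v,\xi)$ by $t_0$. We obtain a starting point $(\mu^0,\xi^0,\varphi^0)$ with $(\mu^0,\xi^0)$ as close to $(\mu^-,\xi^-)$ as we wish.

The map $\Pi=\mathrm{Id}+Q_{e_y}/n$ projects the simplex onto $\calP_y$, and its tangent space onto $V_y$. Since \eqref{eq:cycle} is an open condition, we may assume that $(\mu^-,\xi^-)=(\Pi\mu^0,\Pi\xi^0)$. Write $M,S,J$ for the three numbers in \eqref{eq:cycle}, and fix $\theta\in(0,1)$ with $(1-\theta)S^2>4JM$. The implied constants below may depend on all these choices.

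\smallskip
\emph{Step 2: emptying $y$.}
Follow \eqref{eq:fast} with $\psi=e_y$ for a long time $s$. We have $e^{sQ_{e_y}}=\Pi+e^{-ns}(\mathrm{Id}-\Pi)$, and so $d\varphi/ds=-M+O(e^{-ns})$. Then follow the motions that make up $P$; they change $\varphi$ by $O(1)$. Taking $R$ large in terms of $s$, we reach in a time less than $\tau/4$ a state with
\[
\delta:=\mu_y\asymp e^{-ns},\qquad(\mu,\xi)=(\mu^+,\xi^+)+O(\delta),\qquad\varphi=-\frac Mn\log\frac1\delta+O(1).
\]

\smallskip
\emph{Step 3: refilling $y$.}
Restart the clock and, for $0\le t\le\delta^\theta$, use the controls
\[
u=e_y,\qquad w=\frac{S}{2n(\delta+Jt)}\,e_y.
\]
The equation for $\mu$ does not involve $w$. It gives $\mu=\mu^++O(\delta^\theta)$ and $\dot\mu_y=J+O(\delta^\theta)$. Hence $\mu_y=(\delta+Jt)(1+O(\delta^\theta))$, and in particular $\mu_yw_y=O(1)$.

Consider the maximal interval on which $|\lambda|\le\log^2\delta$ and $|\xi-\xi^+|\le|\xi^+|/2$. For small $\delta$, both inequalities are strict at $t=0$. For $x,z\ne y$ we have
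\[
a_{xy}=0,\qquad a_{yx}=w_y+O(|\lambda|),\qquad a_{xz}=O(|\lambda|).
\]
On this interval, \eqref{eq:varxi} therefore gives $\dot\xi=O(\log^2\delta)$ and $\dot\xi_y=O(1+\mu_y|\lambda|)=O(1)$. So $\xi=\xi^++o(1)$ and $\xi_y=O(\delta+t)$ as $\delta\to0$, and $\ip{w}{\xi}=O(1)$. Equation \eqref{eq:varphi} becomes
\[
\dot\varphi=-n\mu_yw_y^2+(S+o(1))w_y+O(\log^4\delta)=\frac{S^2+o(1)}{4n(\delta+Jt)}+O(\log^4\delta),
\]
uniformly in $t$. It follows that $\varphi$ and $\lambda$ are $O(|\log\delta|)$. For small $\delta$, the maximal interval is thus the whole of $[0,\delta^\theta]$, and
\[
\varphi(\delta^\theta)=\frac1n\Big[(1-\theta)\frac{S^2}{4J}-M+o(1)\Big]\log\frac1\delta.
\]
As $s\to\infty$, this tends to $+\infty$, while $\xi$ stays bounded and $\delta^\theta\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:nonuniq}]
Let $y$ violate both (B1) and (B2); then $d\ge3$. Each of the two conditions implies monotonicity on the facet. So if some $b^y$ is not monotone on $\calP_y$, we may and do choose that $y$.

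\smallskip
\emph{Case 1: $b^y$ is monotone on $\calP_y$.}
Then $M\ge0$. Since (B1) fails, compactness gives $\mu^-\in\calP_y$ and $\xi^-\in V_y\setminus\{0\}$ with $M(\mu^-,\xi^-)=0$. For $\mu,\tilde\mu\in\calP_y$, $\zeta=\tilde\mu-\mu$ and $s\in[0,1]$, we have
\[
\frac d{ds}\ip{\mu}{b^y(\mu+s\zeta)}=S(\mu+s\zeta,\zeta)-sM(\mu+s\zeta,\zeta).
\]
If $S$ vanished identically, (B2) would follow. Hence the linear form $S(\mu^+,\cdot)$ is nonzero at some $\mu^+$ in the relative interior of $\calP_y$. Also $J(\mu^+)>0$: otherwise every $b_{xy}$ would vanish at $\mu^+$ and, being nonnegative, would have zero derivative along $V_y$ there.

Let $W\subset V_y$ be the span of $\{P\xi^-:P\in\mathcal S_y\}$. It is invariant under $\mathcal S_y$, and hence under the generators $Q_\psi$ of $\mathcal S_y$. For $z\ne y$ and $\nu\in V_y$,
\[
Q_{e_y+e_z}\nu=\nu_z\zeta^z,\qquad\zeta^z=\sum_{x\ne y}(e_x-e_z).
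\]
Thus $W$ contains some $\zeta^z$. All the coordinates of this vector other than the $y$-th are nonzero, so $W$ contains every $\zeta^z$. These vectors span $V_y$. Consequently $S(\mu^+,P_1\xi^-)\ne0$ for some $P_1\in\mathcal S_y$.

For $z\ne y$ and $\psi=\sum_{x\ne z}e_x$, the matrix $e^{sQ_\psi}$ acts on $\calP_y$ as $\nu\mapsto e^{-s}\nu+(1-e^{-s})e_z$. Composing such maps gives every homothety $\nu\mapsto\vartheta\nu+(1-\vartheta)\nu^*$ with $\vartheta\in(0,1)$ and $\nu^*\in\calP_y$. Since $\mu^+$ is in the relative interior, one of them, with $\vartheta$ small, sends $P_1\mu^-$ to $\mu^+$. We obtain $P\in\mathcal S_y$ with $P\mu^-=\mu^+$ and $P\xi^-=\vartheta P_1\xi^-$. So \eqref{eq:cycle} holds, and Lemmas~\ref{lem:cycle} and~\ref{lem:realise} give \eqref{eq:goal}.

\smallskip
\emph{Case 2: $b^y$ is not monotone on $\calP_y$.}
Choose $\mu^\circ$ in the relative interior of $\calP_y$ and $\zeta\in V_y$ with $M(\mu^\circ,\zeta)<0$. We first construct two solutions of a reduced system on $\Sigma\setminus\{y\}$.

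The function $\mathcal K(v)=\frac12\sum_{x,z\ne y}\mu^\circ_x(v_x-v_z)_+^2$ is of class $C^1$ and grows quadratically on $V_y$. A minimiser $v^*$ of $\mathcal K+\ip{\cdot}{\zeta}$ on $V_y$ satisfies $\nabla\mathcal K(v^*)=-\zeta$ and $\ip{v^*}{\zeta}=-2\mathcal K(v^*)<0$. Fix $\omega>0$ so small that $p=\omega^2v^*-Db^y(\mu^\circ)\zeta$ satisfies $\ip{p}{\zeta}>0$. With $A=A[\zeta,p]$, the affine map
\[
F(\nu)=-r^y(\mu^\circ)+A(\nu-\mu^\circ)
\]
is strongly monotone on $\calP(\Sigma)$. The reduced system, for $k=(k_x)_{x\ne y}$ and $\nu\in\calP_y$, is
\begin{equation}\label{eq:reduced}
k_x'=\frac12\sum_{z\ne y}(k_x-k_z)_+^2-r_{xy}(\nu)-F_x(\nu),\qquad
\nu'=\sum_{x,z\ne y}\nu_x(k_x-k_z)_+(e_z-e_x),
\end{equation}
where primes denote derivatives in $s$.

This system has the rest point $(0,\mu^\circ)$. The variational equations there are $\xi'=-\nabla\mathcal K(v)$ and $v'=-(Db^y(\mu^\circ)+A)\xi$. On $[0,\pi/(2\omega)]$, they are solved by
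\[
v=\cos(\omega s)\,v^*,\qquad\xi=\omega^{-1}\sin(\omega s)\,\zeta.
\]
At $s=\pi/(2\omega)$, the product $\ip{v}{\xi}$ vanishes and has derivative $-\ip{v^*}{\zeta}>0$. If we continue the solution, the product is therefore positive at some later time $s_1$. As in Lemma~\ref{lem:realise}, the solution $(\tilde k,\tilde\nu)$ of \eqref{eq:reduced} with $\tilde\nu(0)=\mu^\circ$, and with $\tilde k(0)$ a small positive multiple of $v^*$, satisfies
\begin{equation}\label{eq:positive}
c^*:=\sum_{x\ne y}\tilde k_x(s_1)\big(\tilde\nu_x(s_1)-\mu^\circ_x\big)>0.
\end{equation}

We now lift the rest point and $(\tilde k,\tilde\nu)$ to the full game. For small $\eps>0$, let
\[
f(\nu)=\eps^{-2}F(\nu)+\frac n2\eps^{-4}e_y,\qquad T=\eps s_1,\qquad\mu_0=\mu^\circ.
\]
Put $t=\eps s$, $u_y=\eps^{-2}k_y$, and $u_x=\eps^{-1}k_x$ for $x\ne y$. Fix one of the two reduced solutions, and give $(k_x)_{x\ne y}$ the same initial value. As long as $k$ stays in a fixed bounded set and $|k_y-1|\le\sqrt\eps$, the differential equations in \eqref{eq:MFG} give
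\[
\eps k_y'=\frac n2(k_y^2-1)+O(\eps),\qquad\mu_y'=-\frac{n+O(\sqrt\eps)}\eps\,\mu_y+O(\eps).
\]
So $\mu_y=O(\eps^2)$, and the other coordinates satisfy \eqref{eq:reduced} up to errors $O(\sqrt\eps)$. By Gronwall's lemma, they remain within $O(\sqrt\eps)$ of the reduced solution, up to time $s_1$ or until $k_y$ leaves $[1-\sqrt\eps,1+\sqrt\eps]$.

At both ends of this interval, $k_y'$ points strictly outwards. Consider the values $k_y(0)$ in the interval for which $k_y$ exits before time $s_1$ through the upper end, and those for which it exits through the lower end. These two sets are disjoint, nonempty and relatively open. By connectedness, some value belongs to neither, and the corresponding solution stays in the interval on $[0,s_1]$.

We have obtained two solutions on $[0,T]$ that start from $\mu^\circ$. By \eqref{eq:positive},
\[
\ip{\tilde u(T)-u(T)}{\tilde\mu(T)-\mu(T)}=\eps^{-1}(c^*+o(1))+O(1).
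\]
For small $\eps$, condition \eqref{eq:goal} holds, $f$ is $\Lambda$-monotone and $T<\tau$.
\end{proof}

\begin{remark}
In Case 2, both $C_f$ and $\norm{\Delta u}_\infty$ are of order $\eps^{-2}$. So, if some $b^y$ is not monotone on $\calP_y$, a lower bound on $C_f$ that guarantees uniqueness cannot grow sublinearly in $\norm{\Delta u}_\infty$.
\end{remark}

\begin{remark}
The threshold $\kappa_0$ in Theorem~\ref{thm:uniq} cannot be replaced by zero. Take $d=3$, $b_{13}=(1+\eps)\mu_1$ and $b_{23}=\mu_1$, with $\eps>0$ and all other $b_{xy}$ equal to zero. Then (B) holds with $\kappa_0=2(1+\eps)^2/\eps$. Lemma~\ref{lem:cycle}, with $P=\mathrm{Id}$, $\mu^-=e_2$ and $\xi^-=e_1-e_2$, shows that no monotonicity constant gives uniqueness when $0<\kappa<1/(4\eps)$. In this example, $\kappa_0$ has the correct order as $\eps\to0$.
\end{remark}

\subsection{Master Equation}\label{sec:master}

Under the hypotheses of Theorem~\ref{thm:uniq}, define $U(t_0,\mu_0)=u(t_0)$, where $(u,\mu)$ is the solution on $[t_0,T]$ with $\mu(t_0)=\mu_0$.

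\begin{corollary}
In the setting of Theorem~\ref{thm:uniq}, suppose also that $f$ and $g$ are Lipschitz in $\mu$, uniformly in time. Then $U$ is Lipschitz on $[0,T]\times\calP(\Sigma)$, $U(T,\cdot)=g$, and almost everywhere
\[
\partial_tU+\sum_{x,y}\mu_x\big[(U_x-U_y)_++r_{xy}(\mu)\big]D_\mu U\,(e_y-e_x)=H(\mu,U)-f(t,\mu).
\]
\end{corollary}

\begin{proof}
Here constants may depend on all the data. Take two solutions on $[t_0,T]$ with arbitrary initial distributions, and use the notation of Section~\ref{sec:uniq}. The rates are uniformly bounded, so $m_x(t)\ge c(t-t_0)$. Let $Z(t)^2=\norm{\xi(T)}^2+\int_t^T\norm{\xi}^2$. The HJB equation gives $|u(t)-\tilde u(t)|\le CZ(t)$.

Inequality \eqref{eq:Phi} did not use the initial condition, and $\Phi(T)\ge\kappa\norm{\xi(T)}^2/72$. Hence
\[
cZ(t)^2\le\Phi(t)\le CZ(t)\norm{\xi(t)}+\frac{C\norm{\xi(t)}^2}{t-t_0},
\]
and so $|u(t)-\tilde u(t)|\le C(t-t_0)^{-1/2}\norm{\xi(t)}$. The singularity is integrable. The forward equation and Gronwall's lemma then yield $\sup_t\norm{\xi(t)}\le C\norm{\xi(t_0)}$, and therefore $|u(t_0)-\tilde u(t_0)|\le C\norm{\xi(t_0)}$.

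By uniqueness, $u(t)=U(t,\mu(t))$. Since $\dot u$ and $\dot\mu$ are bounded, $U$ is also Lipschitz in time. Differentiating this identity at $t=t_0$ gives the equation at every interior point where $U$ is differentiable.
\end{proof}

\section{Conclusion}\label{sec:concl}

For quadratic finite-state games with $C^2$ distribution-dependent rates, the validity of the Lasry--Lions theorem at large noise is decided on the boundary of the simplex. If the rates into each empty state are strongly monotone or form a proper scoring rule, uniqueness needs no bound on the costs or on the value function. In every other case, no amount of noise or strong monotonicity guarantees it.

Three questions are left open. When the rates are monotone on all facets but (B) fails, our counterexample uses a time-dependent running cost, and we do not know whether a time-independent one always exists. The optimal thresholds for $\kappa$ and $C_f$ are not determined. Finally, the proofs use that every jump can be controlled, and the criterion may be different on a general graph.

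\end{document}
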